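# Exact Minimax Risk for Integrated Squared Density Derivatives and Bandwidth Selection under Low Sobolev Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bandwidth selection rests on estimating an integrated squared derivative of the density. For densities too rough to allow efficient root-$n$ estimation, the optimal rate has been known since Bickel and Ritov (1988). We determine the exact asymptotic minimax mean squared error over all estimators. The result holds for derivatives of order $k$ in dimension $d$, over uniformly bounded densities in a Sobolev ball of known radius and known order $s$, where $k<s\le 2k+d/4$. The constant involves the minimax risk for estimating the terminal value of an increasing drift in Brownian noise. We have no closed form for it. For $s<2k+d/4$, however, it is strictly smaller than the explicit constant of the locally best quadratic estimator, and more than $0.85$ times that constant. For univariate densities with $9/4<s\le17/4$ and standard nonnegative kernels, we deduce the best possible constant for estimating the MISE-optimal bandwidth. It is attained by a nonlinear combination of derivatives of a do-validation criterion.

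Keywords: bandwidth choice, crossvalidation, minimax constant, quadratic functional.

## 1 Introduction

Mammen, Martínez-Miranda, Nielsen and Sperlich (2010) search for the best combination of crossvalidated and plug-in bandwidths. Their limit theorem works at the scale $n^{-3/10}$. At that scale a good plug-in bandwidth cannot be distinguished from the minimizer $h_0$ of the mean integrated squared error (MISE). Their simulations show that the difference matters. For their trimodal design with $n=100$, the average integrated squared error is $0.046$ with $h_0$ and $0.142$ with the feasible plug-in rule. This raises two questions. How close can any feasible selector come to $h_0$? And does a combination with fixed weights come that close?

Both are questions about estimating $\int f''^2$. Optimal rates for such functionals go back to Bickel and Ritov (1988) and Birgé and Massart (1995), and for bandwidths to Hall and Marron (1991). With more than $17/4$ derivatives the rate is root-$n$ and the best constant is a semiparametric information bound, see Bickel and Ritov (1988) and Fan and Marron (1992). Mammen et al. assume only slightly more than $5/2$ derivatives. Below the root-$n$ threshold we know of no determination of the minimax mean squared error, either for densities or in Gaussian white noise.

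The closest earlier work is Donoho and Nussbaum (1990). They found the exact minimax risk among *quadratic* estimators in white noise, and connected it with a linear estimation problem. Butucea and Meziani (2011) give explicit upper bounds in inverse problems, with lower bounds that match in rate. Klemelä (2006) obtains sharp or nearly sharp constants for the different problem of adaptation over $\ell_p$ bodies. Cai and Low (2005) show that quadratic estimators can miss the optimal rate on sparse classes. On Sobolev balls they attain the rate, and we show that they miss the constant. Our Gaussian priors are of the kind used by Ermakov (1990) in minimax testing.

We show that the density problem has asymptotically the same minimax risk as one Gaussian problem. That problem depends on the dimension, the derivative and the smoothness through a single number. The results concern squared error and Sobolev balls of known order and radius. We do not treat Hölder balls, adaptation, or the random minimizer of the integrated squared error studied by Hall and Johnstone (1992). We make no claim about finite samples.

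Section 2 defines the estimators and relates them to do-validation. Section 3 gives the minimax risk for the functionals and for the bandwidth. Section 4 compares linear and nonlinear combinations. The proofs are in the Appendix.

## 2 A general class of nonlinear combinations

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^d$ and characteristic function $\varphi$. For $q\ge0$ put
$$R_q(f)=(2\pi)^{-d}\int|t|^{2q}|\varphi(t)|^2dt .$$
Thus $R_0(f)=\int f^2$, and $R_2(f)=\int f''^2$ when $d=1$. We estimate $R_k(f)$ under a bound on $R_s(f)$, where $s>k\ge0$. Define
$$\gamma=\frac{2(s-k)}{4k+d},\qquad r=\frac{2\gamma}{2\gamma+1}=\frac{4(s-k)}{4s+d},\qquad J=n^{2/(4s+d)} .$$
Then $n=J^{2s+d/2}$ and $n^{r}=J^{2(s-k)}$.

As in Chiu (1991), we work in the frequency domain. An unbiased estimator of $|\varphi(t)|^2$ is
$$U(t)=\frac1{n(n-1)}\sum_{i\ne j}e^{\mathrm it\cdot(X_i-X_j)} .$$
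For a function $w$ on $[0,\infty)$ put $a_w(u)=|u|^{2k}w(|u|^{4k+d})$, $u\in\mathbb R^d$. We call $w$ a *weight* if it is bounded and continuous at $0$, and $a_w$ is bounded and integrable. Define a statistic $Q_n(w)$ and a nonnegative measure $M_f$, which depends on $n$, by
$$Q_n(w)=\frac{J^{2s}}{(2\pi)^d}\int a_w(t/J)U(t)\,dt,\qquad \int w\,dM_f=\frac{J^{2s}}{(2\pi)^d}\int a_w(t/J)|\varphi(t)|^2dt .$$
Then
$$\mathrm E\,Q_n(w)=\int w\,dM_f,\qquad \int dM_f=n^rR_k(f),\qquad \int v^\gamma dM_f(v)=R_s(f).\tag{1}$$
Our estimators have the form
$$\widehat R=n^{-r}\left\{Q_n(w_0)+\psi\big(Q_n(w_1),\dots,Q_n(w_m)\big)\right\},\tag{2}$$
with $\psi$ bounded and continuous.

For $d=1$ and $k=2$, such statistics can be read off a do-validation criterion. The onesided local linear kernel obtained from $K_0(u)=e^{-|u|}/2$ is $L(u)=(2-u)e^{-u}\mathbf 1(u>0)$. It has $\int L^2=5/4$, and its Fourier transform satisfies $|1-\widehat L(u)|^2=u^4/(1+u^2)^2$. Let $\widehat f_{h,L}$ be the kernel estimator with kernel $L$, and write $y=(1+h^2t^2)^{-1}$. Fourier inversion gives, almost surely,
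$$\mathrm{OSCV}(h)=\int\widehat f_{h,L}^{\,2}-\frac2n\sum_i\widehat f_{h,L}(X_i)=\frac5{4nh}+\frac{n-1}{2\pi n}\int\{(1-y)^2-1\}U(t)\,dt .$$
The reflected kernel gives the same criterion.

We have $h\,\partial y/\partial h=-2y(1-y)$. By induction, for $j\ge1$,
$$(h\,\partial/\partial h)^j(1-y)^2=y(1-y)^2P_{j-1}(y)=(ht)^4y^3P_{j-1}(y),$$
where the polynomial $P_{j-1}$ has exact degree $j-1$. Hence $Q_n(w)$ is an affine function of finitely many derivatives of OSCV at $h=1/J$ whenever
$$w(|u|^9)=y^3P(y),\qquad y=(1+u^2)^{-1},\qquad P\text{ a polynomial}.\tag{3}$$

## 3 Asymptotic theory

The relations (1) suggest the following Gaussian problem. We observe
$$Y(v)=M(0,v]+\sigma W(v),\qquad v\ge0,\tag{4}$$
where $W$ is standard Brownian motion. The unknown $M$ is a finite nonnegative measure on $(0,\infty)$ with $\int v^\gamma dM\le b$. Let $V(b,\sigma)$ be the minimax mean squared error for estimating $M(0,\infty)$. Rescaling $v$ by $\lambda=(b/\sigma)^{2/(2\gamma+1)}$ and $Y$ by $\sigma\sqrt\lambda$ shows that
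$$V(b,\sigma)=C_\gamma\,b^{2-2r}\sigma^{2r},\qquad C_\gamma=V(1,1).$$

We use two assumptions.

(A1) We have $k<s\le2k+d/4$. The density belongs to $\mathcal F=\{f:\ R_s(f)\le B,\ \|f\|_\infty\le D\}$, where $s$ and $B,D\in(0,\infty)$ are known.

(A2) The kernel $K$ is a symmetric, square integrable probability density on $\mathbb R$ with a finite sixth moment.

If $s>d/2$, the Sobolev bound already implies a bound on $\|f\|_\infty$. Let $S_d$ be the area of the unit sphere in $\mathbb R^d$, with $S_1=2$. Put
$$\sigma^2(f)=\frac{2S_d\,R_0(f)}{(2\pi)^d(4k+d)},\qquad 
\omega^2(f)=\begin{cases}0,&s<2k+d/4,\\ 4\,\mathrm{Var}_f\{(-\Delta)^kf(X_1)\},&s=2k+d/4,\end{cases}$$
where $(-\Delta)^k$ is the Fourier multiplier $|t|^{2k}$. Define
$$\Gamma(f)=\omega^2(f)+C_\gamma\{B-R_s(f)\}^{2-2r}\sigma(f)^{2r}.$$
Let $\mathcal F_\eta(f_0)=\{f\in\mathcal F:\|f-f_0\|_2\le\eta\}$. The notation $\lim_{\eta\downarrow0}\lim_n$ means that the upper and lower limits in $n$ tend to the same value as $\eta\downarrow0$.

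**Theorem 1. *Exact minimax risk.*** *Under A1, for every $f_0\in\mathcal F$,*
$$\lim_{\eta\downarrow0}\lim_n\ \inf_{\widehat R}\sup_{f\in\mathcal F_\eta(f_0)}n^{2r}\,\mathrm E_f\{\widehat R-R_k(f)\}^2=\Gamma(f_0).\tag{5}$$
*Moreover,*
$$\lim_n\ \inf_{\widehat R}\sup_{f\in\mathcal F}n^{2r}\,\mathrm E_f\{\widehat R-R_k(f)\}^2=\sup_{f\in\mathcal F}\Gamma(f).\tag{6}$$
*The infima are over all estimators. One sequence of estimators attains (6), and attains (5) at every $f_0$.*

The case $k=0$ covers $\int f^2$ for all $0<s\le d/4$. The factor $B-R_s(f_0)$ is the part of the Sobolev radius that remains available for high frequency perturbations of $f_0$. At $s=2k+d/4$ the rate is root-$n$ and $\omega^2$ is the information bound. The theorem shows that this bound is not attainable locally uniformly when $R_s(f_0)<B$, and it gives the exact excess.

Now let $h_0(f)$ be any minimizer of the MISE of the univariate kernel estimator with kernel $K$.

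**Theorem 2. *Best possible bandwidth selector.*** *Let $d=1$, $k=2$ and $9/4<s\le17/4$. Under A1 and A2, for every $f_0\in\mathcal F$,*
$$\lim_{\eta\downarrow0}\lim_n\ \inf_{\widehat h}\sup_{f\in\mathcal F_\eta(f_0)}n^{8(s-2)/(4s+1)}\,\mathrm E_f\left(\frac{\widehat h}{h_0(f)}-1\right)^2=\frac{\Gamma(f_0)}{25R_2(f_0)^2}.$$
*The infimum is over all selectors. One sequence of selectors attains the limit at every $f_0$. It uses $\lfloor\sqrt n\rfloor$ observations to choose a rule. The other observations enter only through finitely many derivatives of their criterion OSCV at one bandwidth. The number of derivatives may grow with $n$.*

Here $\sigma^2(f)=2R_0(f)/(9\pi)$, and the limit does not depend on $K$. At $s=17/4$, the term $\omega^2/(25R_2^2)$ is the constant of Fan and Marron (1992).

## 4 Competing linear and nonlinear combinations

Call an estimator *quadratic* if it equals $\sum_{i\ne j}H_n(X_i,X_j)$ for some nonrandom measurable $H_n$. This allows constant and linear terms. It includes all linear combinations, with nonrandom coefficients and bandwidths, of least squares crossvalidation scores and kernel estimators of $R_k$. The combined bandwidths of Mammen et al. (2010) also take this form once they are linearized. Put
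$$C^{\rm lin}_\gamma=\frac{2\gamma+1}4\left\{\frac{4\gamma}{(\gamma+1)(2\gamma+1)}\right\}^{r}.$$

**Theorem 3. *The cost of fixed weights.*** *Assume A1, and in (b) and (c) let $s<2k+d/4$.*

*(a) We have $e^{-\gamma}\sqrt{1+2\gamma}\;C_\gamma^{\rm lin}\le C_\gamma<C_\gamma^{\rm lin}$.*

*(b) If the infimum is restricted to quadratic estimators, (5) holds with $C_\gamma^{\rm lin}$ in place of $C_\gamma$.*

*(c) Let $w$ be a weight with $\sup_{v>0}|w(v)-1|v^{-\gamma}<\infty$, and let $x_0\in\mathbb R$ and $\sigma_0>0$. There are an interval $I$, a bounded continuous $\psi$ and $c>0$ with the following property. For all large $n$, adding $n^{-r}\psi(Q_n(\mathbf 1_I))$ to the estimator $n^{-r}\{Q_n(w)+x_0\}$ lowers its mean squared error by at least $cn^{-2r}$ at every $f\in\mathcal F$ with $\sigma(f)\ge\sigma_0$.*

Part (b) is the density counterpart of the theorem of Donoho and Nussbaum (1990). The lower bound in (a) uses a hardest one-dimensional subproblem, as in Donoho and Liu (1991). Since $\gamma\le1/2$, it gives $C_\gamma>0.85\,C_\gamma^{\rm lin}$. Table 1 lists the bounds for the bandwidth problem.

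| $s$ | $\gamma$ | $r$ | lower bound for $C_\gamma$ | $C_\gamma^{\rm lin}$ |
|---|---|---|---|---|
| 5/2 | 1/9 | 2/11 | 0.2467 | 0.2494 |
| 3 | 2/9 | 4/13 | 0.2813 | 0.2924 |
| 4 | 4/9 | 8/17 | 0.3401 | 0.3860 |

Table 1: The constants for $d=1$ and $k=2$.

Below the root-$n$ threshold, therefore, no quadratic estimator is asymptotically minimax. The loss can be small, however. At $s=5/2$, no method improves on the local minimax risk of quadratic estimators by more than $1.1$ percent.

## Appendix

The letter $c$ denotes positive constants that may change from line to line. We start with three lemmas.

Let $G_w$ have Fourier transform $J^{-d/2}a_w(t/J)$, so that
$$Q_n(w)=(n-1)^{-1}\sum_{i\ne j}G_w(X_i-X_j).$$
Let $G_w^\circ(x,y)$ be $G_w(x-y)$ centered in each argument under $f$. Let $A_w$ be the operator on $L^2(f)$ with kernel $G_w^\circ$, and put
$$Z_n(w)=(n-1)^{-1}\sum_{i\ne j}G_w^\circ(X_i,X_j).$$
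Put $\ell_f=2\{(-\Delta)^kf-R_k(f)\}$ if $s=2k+d/4$, and $\ell_f=0$ otherwise. Then $\ell_f(X_1)$ has mean zero and variance $\omega^2(f)$. Its fourth moment is bounded on $\mathcal F$, by the embedding $H^{d/4}\subset L^4$. This embedding and interpolation between $L^2$ and $H^s$ also show that $R_k$, $\sigma^2$ and $\omega^2$ are uniformly $L^2$-continuous on $\mathcal F$.

**Lemma 1.** *Let the sample come from $f_n\in\mathcal F$, where $\sigma(f_n)\to\sigma$. For every weight $w$,*
$$Q_n(w)=\int w\,dM_{f_n}+\frac{w(0)}{\sqrt n}\sum_i\ell_{f_n}(X_i)+Z_n(w)+o(1)\quad\text{in }L^2,$$
$$\|A_w\|_{\rm op}\to0,\qquad 2\|A_w\|_{\rm HS}^2\to\sigma^2\int w^2.\tag{7}$$
*Let $\xi_n=n^{-1/2}\sum_i\ell_n(X_i)$, where $\ell_n(X_1)$ is centered, has bounded third absolute moment, and has variance tending to $\omega^2$. For finitely many weights, $(\xi_n,(Z_n(w_i))_i)$ converges in law, and with second moments, to $(\omega N,(\sigma\int w_i\,dW)_i)$. Here $N$ is standard normal and independent of $W$.*

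*Proof.* The linear part of the Hoeffding decomposition is $2\sum_i\{g(X_i)-\mathrm Eg(X_i)\}$, with $g=G_w*f_n$. If $s<2k+d/4$, put $q=\min(2k,s)$. Then $|a_w(u)|\le c|u|^q$, and
$$n\,\mathrm Eg(X_1)^2\le nD\|g\|_2^2=O(J^{2(s-q)-d/2})\to0 .$$
If $s=2k+d/4$, then $\sqrt n\,g$ has Fourier transform $|t|^{2k}w(|t/J|^{4k+d})\varphi(t)$. Hence
$$\|\sqrt n\,g-w(0)(-\Delta)^kf_n\|_2^2\le c\sup_t\frac{|w(|t/J|^{4k+d})-w(0)|^2}{(1+|t|)^{d/2}}\to0 .$$
This proves the expansion.

In both cases $\mathrm Eg(X_1)^2\to0$, so $\|A_w\|_{\rm HS}^2=\mathrm E\,G_w(X_1-X_2)^2+o(1)$. Write $G_w(x)=J^{d/2}\check a_w(Jx)$, where $\check a_w$ is the inverse Fourier transform. The density $p_n$ of $X_1-X_2$ is bounded by $D$ and satisfies $|p_n(x)-R_0(f_n)|\le c|x|^{2\min(s,1)}$. Dominated convergence, Parseval's identity and polar coordinates give
$$2\int\check a_w(x)^2p_n(x/J)\,dx\to\sigma^2\int w^2 .$$
Also $\|A_w\|_{\rm op}\le DJ^{-d/2}\|a_w\|_\infty$. This proves (7) and the convergence of second moments.

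By linearity it suffices to treat one weight, with positive limiting variance. By de Jong (1987, Proposition 3.2), $Z_n(w)$ is asymptotically normal if the three quantities
$$n^{-2}\mathrm E\,G_w^\circ(X_1,X_2)^4,\qquad n^{-1}\mathrm E\,G_w^\circ(X_1,X_2)^2G_w^\circ(X_1,X_3)^2,\qquad \operatorname{tr}A_w^4$$
tend to zero. The first is $O(J^d/n^2)=O(J^{-4s})$. The second is $O(1/n)$, because $\sup_x\mathrm E\,G_w^\circ(x,X_1)^2\le c$. The third is at most $\|A_w\|_{\rm op}^2\|A_w\|_{\rm HS}^2$.

It remains to prove independence. Put $F=\exp(\mathrm i\alpha\xi_n+\mathrm iZ_n)$. Obtain $F'$ and $Z_n'$ by deleting from the sums all terms that involve $X_1$. Then $\mathrm E\{(Z_n-Z_n')^2\mid X_1\}\le c/n$. Moreover,
$$\mathrm E\{\ell_n(X_1)(Z_n-Z_n')\mid X_2,\dots,X_n\}=\frac2{n-1}\sum_{j>1}(A_w\ell_n)(X_j)$$
has $L^2$ norm $o(n^{-1/2})$ by (7). Taylor's formula gives
$$\mathrm E\,\xi_nF=\sqrt n\,\mathrm E\,\ell_n(X_1)(F-F')=\mathrm i\alpha\omega^2\mathrm EF+o(1).$$
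So the characteristic function $\Phi$ of any joint limit satisfies $\partial_\alpha\Phi=-\alpha\omega^2\Phi$. This proves the claim. ∎

For $0<\varepsilon<1$ put $v_i=\varepsilon(1+\varepsilon)^i$, and choose $m$ with $v_m\ge1/\varepsilon$. Let $I_0=[0,v_0]$ and $I_i=(v_{i-1},v_i]$. Consider independent $Y_i\sim N(\mu_i,\sigma^2|I_i|)$, $1\le i\le m$, with $\sigma>0$ and with $\mu$ in
$$\Theta(b)=\Big\{\mu:\ \mu_i\ge0,\ \sum_iv_i^\gamma\mu_i\le b\Big\}.$$
Let $V_\varepsilon(b,\sigma)$ be the minimax mean squared error for $\sum_i\mu_i$.

Since $\Theta(b)$ is compact, the minimax theorem (Wald, 1950) applies. A least favorable prior exists, its Bayes rule is minimax, and $V_\varepsilon$ is the supremum of the Bayes risks of finitely supported priors. The minimax rule is a posterior mean, so it is bounded and continuous.

**Lemma 2.** *We have $V_\varepsilon(b,\sigma)\le V(b,\sigma)$, and $V_\varepsilon(b,\sigma)\to V(b,\sigma)$ as $\varepsilon\downarrow0$.*

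*Proof.* For $\mu\in\Theta(b)$, the measure with density $\theta_\mu=\sum_{i\ge1}\mu_i\mathbf 1_{I_i}/|I_i|$ is allowed in (4). In this submodel the increments of $Y$ over the $I_i$ are sufficient. This gives the inequality.

Conversely, every $M$ allowed in (4) has $(M(I_i))_{i\ge1}\in\Theta((1+\varepsilon)^\gamma b)$ and $M(v_m,\infty)\le b\varepsilon^\gamma$. Adding $Y(v_0)$ to the minimax rule for the increments shows that
$$V(b,\sigma)^{1/2}\le V_\varepsilon((1+\varepsilon)^\gamma b,\sigma)^{1/2}+\sigma\sqrt\varepsilon+b\varepsilon^\gamma .$$
Replace $b$ by $(1+\varepsilon)^{-\gamma}b$ and use the continuity of $V$. ∎

**Lemma 3.** *Let $f_1\in C_c^\infty$ be a density with $\|f_1\|_\infty<D$, and write $\sigma,\omega,\ell$ for $\sigma(f_1),\omega(f_1),\ell_{f_1}$. Let $\theta\ge0$ be bounded, with compact support in $(0,\infty)$ and $\int v^\gamma\theta<B-R_s(f_1)$. Fix $z\in\mathbb R$ and put $f_{1,z}=f_1(1+zn^{-1/2}\ell)$. Fix finitely many nonnegative, piecewise continuous functions $w$ of at most polynomial growth.*

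*For large $n$ there are priors on $\mathcal F$ such that, uniformly over sets of prior probability one, $f=f_1(1+o(1))$ uniformly in $x$, and*
$$\int w\,d(M_f-M_{f_{1,z}})\to\int w\theta,\qquad\sqrt n\int\ell f\to z\omega^2,\qquad n^r\{R_k(f)-R_k(f_1)\}\to z\omega^2+\int\theta .\tag{8}$$
*The likelihood ratio $\Lambda_n$ of the resulting mixture, with respect to a sample from $f_1$, satisfies*
$$\limsup_n\mathrm E_{f_1}\Lambda_n^2\le\exp\Big(z^2\omega^2+\sigma^{-2}\int\theta^2\Big).\tag{9}$$

*Proof.* Let $\zeta$ be a centered stationary Gaussian field with covariance function $2G_\theta/(n\sigma^2)$. The Fourier transform of this covariance is
$$S(t)=2\sigma^{-2}J^{-2s-d}a_\theta(t/J)\ge0.$$
Put $\zeta^\circ=\zeta-\int f_1\zeta$ and $f=f_{1,z}+f_1\zeta^\circ$. Then $\int f=1$. In law, $\zeta(x)=J^{-s}\zeta_0(Jx)$ for a fixed smooth stationary field $\zeta_0$. So the supremum of $|\zeta|$ over the support of $f_1$ is $O_P(J^{-s}\sqrt{\log J})$.

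Let $\varphi_1$ and $\phi$ be the Fourier transforms of $f_1$ and $f_1\zeta$. Then
$$\mathrm E|\phi(t)|^2=(2\pi)^{-d}\int|\varphi_1(t-\tau)|^2S(\tau)\,d\tau.\tag{10}$$
Put $N_w=J^{2s}(2\pi)^{-d}\int a_w(t/J)|\phi(t)|^2dt$. By dominated convergence,
$$\mathrm EN_w=\frac{2}{\sigma^2(2\pi)^{2d}}\iint a_w(u+\tau/J)\,a_\theta(u)\,|\varphi_1(\tau)|^2d\tau\,du\to\int w\theta .$$
The variable $N_w$ is the squared norm of a Gaussian vector, obtained by applying an operator to white noise. In the frequency domain the kernel of that operator is bounded by
$$cJ^sa_w(t/J)^{1/2}|\varphi_1(t-\tau)|S(\tau)^{1/2}\le cJ^{-d/2}(1+|t-\tau|)^{c}|\varphi_1(t-\tau)|.$$
By Young's inequality, the covariance operator of the vector has norm $O(J^{-d})$. Hence $\mathrm{Var}\,N_w\le cJ^{-d}\mathrm EN_w\to0$.

Choose $c'>0$ such that $a_\theta(u)=0$ for $|u|\le2c'$. On $|t|\le c'J$, (10) is $O(J^{-p})$ for every $p$. On $|t|>c'J$, the Fourier transform of $f_{1,z}$ is $O(|t|^{-p})$ for every $p$. By the Cauchy–Schwarz inequality, the cross term between $f_{1,z}$ and $f_1\zeta$ in $\int w\,dM_f$ is therefore $o_P(1)$. Likewise, $\int f_1\zeta$ and $\int\ell f_1\zeta$ have variances $O(J^{-p})$.

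This proves the first two limits in (8) in probability. Taking $w=1$ and expanding $R_k(f_{1,z})$ gives the third. Taking $w=v^\gamma$ gives $R_s(f)\to R_s(f_1)+\int v^\gamma\theta<B$.

Choose events $E_n$ with $P(E_n)\to1$ on which all these convergences are uniform. Intersecting each with its reflection, we may take it invariant under $\zeta\mapsto-\zeta$. The prior is the law of $f$ given $E_n$.

Let $\zeta'$ be an independent copy of $\zeta$, and take inner products in $L^2(f_1)$. The likelihood ratios given by $\zeta$ and $\zeta'$ have product moment $(1+\langle zn^{-1/2}\ell+\zeta^\circ,zn^{-1/2}\ell+\zeta'^\circ\rangle)^n$. Therefore
$$\mathrm E_{f_1}\Lambda_n^2\le P(E_n)^{-2}\,\mathrm E\exp\big\{z^2\omega^2+z\sqrt n\langle\ell,\zeta+\zeta'\rangle+n\langle\zeta^\circ,\zeta'^\circ\rangle\big\}.$$
The middle term is centered Gaussian with variance tending to zero. The covariance operator of $\sqrt n\,\zeta^\circ$ is $2\sigma^{-2}A_\theta$. If its eigenvalues are $\lambda_j$, then (7) gives, for fixed $p$,
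$$\mathrm E\exp\{pn\langle\zeta^\circ,\zeta'^\circ\rangle\}=\prod_j(1-p^2\lambda_j^2)^{-1/2}\to\exp\Big(p^2\sigma^{-2}\int\theta^2\Big).$$
Hölder's inequality, with $p\downarrow1$, proves (9). ∎

**Proof of Theorem 1.**

*Lower bound.* Spread $f_0$ out by a slight dilation, cut it off smoothly, renormalize and mollify. This gives densities $f_1\in C_c^\infty$, arbitrarily close to $f_0$ in $H^s$, with $\|f_1\|_\infty<D$ and $R_s(f_1)<B$. It suffices to prove the lower bound $\Gamma(f_1)$ on every neighborhood of such an $f_1$.

Fix $b<B-R_s(f_1)$, a number $\varepsilon$, and a prior $(\pi_j)$ on finitely many points $(z_j,\mu^{j})\in\mathbb R\times\Theta(b)$. Apply Lemma 3 to each pair $(z_j,\theta_{\mu^j})$, and call the likelihood ratios $\Lambda_{n,j}$. Consider
$$\mathbf Y_n=\Big(n^{-1/2}\sum_i\ell(X_i),\,Q_n(\mathbf 1_{I_1}),\dots,Q_n(\mathbf 1_{I_m})\Big).$$
Note that $M_{f_{1,z}}(I_i)\to0$ for $i\ge1$. By Lemma 1 and (8), under the $j$th mixture $\mathbf Y_n$ converges to a normal law $P_j$. Its mean is $(z_j\omega^2,\mu^j)$ and its covariance is $\mathrm{diag}(\omega^2,\sigma^2|I_1|,\dots,\sigma^2|I_m|)$. Under $f_1$ the limit is the centered normal law $P_0$ with the same covariance.

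Let $\rho_j=dP_j/dP_0$. The right side of (9) is exactly $\int\rho_j^2dP_0$. For the bounded continuous function $\rho_j^A=\min(\rho_j,A)$, expanding the square therefore gives
$$\limsup_n\mathrm E_{f_1}\{\Lambda_{n,j}-\rho^A_j(\mathbf Y_n)\}^2\le\int(\rho_j-\rho_j^A)^2dP_0.\tag{11}$$
The right side tends to zero as $A\to\infty$.

Under the $j$th prior, the target $n^r\{R_k(f)-R_k(f_1)\}$ tends uniformly to $\tau_j=z_j\omega^2+\sum_i\mu_i^j$. We may truncate any estimator $e_n$ of this target to a fixed bounded interval. Its maximal risk is at least $\sum_j\pi_j\mathrm E_{f_1}\Lambda_{n,j}(e_n-\tau_j)^2-o(1)$. Use (11), minimize pointwise over the value of $e_n$, and let first $n$ and then $A$ tend to infinity. The lower limit is at least
$$\int\min_x\sum_j\pi_j\rho_j\,(x-\tau_j)^2\,dP_0 ,$$
which is the Bayes risk in the normal model.

For product priors this is the sum of the Bayes risks for $z\omega^2$ and for $\sum_i\mu_i$. Their suprema are $\omega^2$ and $V_\varepsilon(b,\sigma)$. Let $\varepsilon\downarrow0$ and $b\uparrow B-R_s(f_1)$. This proves the lower bound in (5), and hence in (6).

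*Upper bound.* Let $R_s^T(f)$ be the part of $R_s(f)$ that comes from $|t|\le T$. Put
$$b_T(f)=B-R_s^T(f),\qquad \Gamma_T(f)=\omega^2(f)+V(b_T(f),\sigma(f)).$$
For fixed $T$ and $\epsilon_0>0$ we construct estimators with
$$\limsup_n\sup_{f\in\mathcal F}\big[n^{2r}\mathrm E_f\{\widehat R-R_k(f)\}^2-\Gamma_T(f)\big]\le\epsilon_0.\tag{12}$$

We first treat those $f$ for which $(b_T(f),\sigma(f))$ is near a given point $(b,\sigma)$. Take $b'>b$, then a small $\varepsilon$, and then a small $\delta$. Choose continuous $\chi_0,\dots,\chi_m\ge0$ whose sum is at most one and equals one on $[0,v_m]$. Let $\chi_i$ differ from $\mathbf 1_{I_i}$ only within distance $\delta$ of the positive endpoints of $I_i$. Take any weights with
$$|w_i(v)-\chi_i(v)|\le\delta v^\gamma,\qquad\|w_i-\chi_i\|_2\le\delta,\tag{13}$$
for example $w_i=\chi_i$.

If $\sigma>0$, let $\psi$ be the minimax rule for $\Theta(b'')$ at noise level $\sigma$, where $b''=(1+\varepsilon)^{2\gamma}b'$. Define $\widehat R$ by (2), and put $\mu_i=\int\chi_i\,dM_f$. By (1) and (13), $|\mathrm EQ_n(w_i)-\mu_i|\le B\delta$, and
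$$n^r\{\widehat R-R_k(f)\}=\{Q_n(w_0)-\mathrm EQ_n(w_0)\}+\Big\{\psi\big((Q_n(w_i))_{i\ge1}\big)-\sum_{i\ge1}\mu_i\Big\}+x_f,\tag{14}$$
where $x_f$ is nonrandom and $|x_f|\le B(\delta+\varepsilon^\gamma)$.

For large $n$ the supports of $\chi_1,\dots,\chi_m$ correspond to frequencies $|t|>T$. So $b_T(f)\le b'$ implies $\mu\in\Theta(b'')$. Apply Lemma 1 along subsequences on which $\mu$, the means of $Q_n(w_1),\dots,Q_n(w_m)$, $\sigma(f)$ and $\omega(f)$ converge. The first term of (14) tends to $\omega(f)N+\sigma(f)\int w_0\,dW$. Since $w_i(0)=0$ for $i\ge1$, the limit of the second term is independent of $N$.

The mean square of that second limit is at most $V_\varepsilon(b'',\sigma)$ plus a remainder that vanishes as $\delta\to0$ and $\sigma(f)\to\sigma$. This is uniform in $\mu$, because $\psi$ is bounded and continuous and $\Theta(b'')$ is compact. Also $\int w_0^2\to\varepsilon$ as $\delta\to0$. By Lemma 2, suitable $b'$, $\varepsilon$ and $\delta$ give the bound (12) over those $f$ with $(b_T(f),\sigma(f))$ in a neighborhood of $(b,\sigma)$.

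If $\sigma=0$, use $n^{-r}Q_n(\sum_iw_i)$ instead. Its normalized bias is at most $B\{(m+1)\delta+\varepsilon^\gamma\}$. Its normalized variance is $\omega^2(f)+O(\sigma^2(f))+o(1)$. The same conclusion follows.

For each of these rules the squared normalized errors are asymptotically uniformly integrable over all of $\mathcal F$. This follows from the convergence of second moments in Lemma 1, since the last two terms in (14) are bounded.

Finitely many of the neighborhoods cover a compact rectangle that contains all pairs $(b_T(f),\sigma(f))$. The first $\lfloor\sqrt n\rfloor$ observations estimate this pair uniformly consistently. Indeed, their statistic $U(t)$ has variance $O(n^{-1/2})$ uniformly in $t$, and frequencies beyond $T'$ contribute at most $BT'^{-2s}$ to $R_0$. Using a Lebesgue number of the cover, we can therefore select a neighborhood that contains the true pair with probability tending to one. We apply its rule to the remaining observations. By independence, wrong selections contribute $o(1)$ to the normalized risk. This proves (12).

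The functions $\Gamma_T$ decrease to $\Gamma$. A diagonal choice thus gives one sequence of estimators that satisfies (12) with $\epsilon_0=0$ for every $T$. Since $\Gamma_T$ is $L^2$-continuous on $\mathcal F$, this sequence attains (5).

For (6), fix a probability density whose characteristic function $\varrho$ is supported in the unit ball. Let $f^T$ have characteristic function $\varphi(t)\varrho(t/T)$. Then $f^T\in\mathcal F$ and $R_s(f^T)\le R_s^T(f)$. Also $\|f^T-f\|_2\to0$ uniformly on $\mathcal F$ as $T\to\infty$. Hence $\Gamma_T(f)\le\Gamma(f^T)+o(1)$ uniformly, and (6) follows. ∎

**Proof of Theorem 2.**

*Expansion of $h_0$.* Put $k_j=\int u^jK(u)du$, $c_1=\int K^2$, $c_2=k_2^2$ and $\beta=k_4/(4k_2)$. All estimates below are uniform on $\{f\in\mathcal F:R_2(f)\ge c_0\}$, for fixed $c_0>0$. We have
$$\mathrm{MISE}(h)=\frac{c_1}{nh}+\frac1{2\pi}\int\big[\{1-\widehat K(ht)\}^2-n^{-1}\widehat K(ht)^2\big]|\varphi(t)|^2dt .$$
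The integral of $|\varphi|^2$ over some fixed set $\{t_1\le|t|\le t_2\}$, with $t_1>0$, is bounded below. Also $c\min(u^2,1)\le1-\widehat K(u)\le k_2u^2/2$. So the integrated squared bias lies between multiples of $\min(h,1)^4$ and $h^4$. For large $n$ minimizers therefore exist, and all are of order $n^{-1/5}$.

Put $\nu(u)=-2u\widehat K'(u)\{1-\widehat K(u)\}/(c_2u^4)$. By A2, $|\nu|\le1$ and $\nu(u)=1-\beta u^2+O(u^4)$. The first order condition at $h=h_0$ is
$$h^5\Psi(h)=\frac{c_1}{c_2n}\{1+O(h^3)\},\qquad\Psi(h)=\frac1{2\pi}\int t^4\nu(ht)|\varphi(t)|^2dt .$$
Let $w_*$ be the weight (3) with $P(y)=1-y$, and put
$$R_*=J^2n^{-r}\int w_*\,dM_f=\frac1{2\pi}\int\frac{t^6|\varphi(t)|^2}{(1+t^2/J^2)^4}\,dt=O(1+J^{6-2s}).$$

Because $s>9/4$, we have $hJ\to0$. Consider $|\nu(ht)-1+\beta h^2t^2(1+t^2/J^2)^{-4}|$ and its contribution to $\Psi$.

- For $|t|\le J$ it is at most $ch^2J^{-2}t^4$. The contribution is $O(h^2J^{-2}+h^2J^{6-2s})$. This is $o(n^{-r})$, since $J\ge n^{1/9}$ and $r\le1/2$.
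- For $|t|>J$ it is at most $c\min(1,h^2t^2)+ch^2J^2$. The Sobolev bound makes the contribution $o(J^{4-2s})=o(n^{-r})$.

Thus $\Psi(h)=R_2-\beta h^2R_*+o(n^{-r})$. Since $h^3$ and $(h^2R_*)^2$ are also $o(n^{-r})$, we obtain
$$h_0=h_1\Big\{1+\frac{\beta h_1^2R_*}{5R_2}+o(n^{-r})\Big\},\qquad h_1=\Big(\frac{c_1}{c_2R_2n}\Big)^{1/5}.\tag{15}$$
This is a version of the two-term expansion of Hall, Sheather, Jones and Marron (1991).

*Lower bound.* Include $w_*$ among the functions in Lemma 3. Under the priors, $R_*(f)-R_*(f_1)=O(J^2n^{-r})$. So (8) and (15) give
$$-5R_2(f_1)\,n^r\{h_0(f)/h_0(f_1)-1\}\to z\omega^2+\int\theta .$$
The lower bound argument of Theorem 1 applies without change to this target.

*Upper bound.* We first check that (13) can be met by weights of the form (3). As a function of $y=(1+u^2)^{-1}$, the ratio $\chi_i(|u|^9)/y^3$ is continuous on $[0,1]$ and smooth near $1$. Subtract its second order Taylor polynomial at $1$, divide by $(1-y)^3$, and apply the Weierstrass theorem. For any $\delta'>0$ this gives a polynomial $P$ with
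$$|y^3P(y)-\chi_i(|u|^9)|\le\delta'y^3(1-y)^3 .$$
The right side is at most $\delta'\min(1,u^6)\le\delta'|u|^{2s-4}=\delta'v^\gamma$, where $v=|u|^9$. Its norm in $L^2(dv)$ is $O(\delta')$. So (13) holds.

Take the estimator in (12) built from these weights, and truncate it below at $c_0/2$. Estimate $R_*$ by the positive part of $J^2n^{-r}Q_n(w_*)$, computed without the preliminary subsample. By Lemma 1 its root mean squared error is $O(J^2n^{-r})$. Define $\widehat h$ by inserting both estimates in (15) and dropping the remainder.

The error in the correction term is $o(n^{-r})$ in $L^2$, because $h_1J\to0$. The map $x\mapsto\max(x,c_0/2)^{-1/5}$ is Lipschitz, so the delta method and uniform integrability give
$$n^r(\widehat h/h_0-1)=-n^r(\widehat R-R_2)/(5R_2)+o(1)\quad\text{in }L^2 .$$
Finally let $T\to\infty$, $c_0\to0$ and $\epsilon_0/c_0^2\to0$ along a sufficiently slow diagonal sequence. By Section 2, the resulting selector has the stated form. ∎

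**Proof of Theorem 3.**

*(a)* Let $w_\lambda(v)=\{1-(v/\lambda)^\gamma\}_+$. In model (4), $\int(1-w_\lambda)\,dM$ lies in $[0,b\lambda^{-\gamma}]$. So the estimator $\int w_\lambda\,dY+b\lambda^{-\gamma}/2$ has risk at most
$$\frac{2\gamma^2\sigma^2\lambda}{(\gamma+1)(2\gamma+1)}+\frac{b^2}{4\lambda^{2\gamma}}.\tag{16}$$
The infimum of (16) over $\lambda$ is $C_\gamma^{\rm lin}b^{2-2r}\sigma^{2r}$. For $b=\sigma=1$ it is attained at $\lambda^{2\gamma+1}=(\gamma+1)(2\gamma+1)/(4\gamma)$. For this $\lambda$, the function $\theta_*=4\lambda^\gamma w_\lambda$ satisfies
$$\int v^\gamma\theta_*=1,\qquad\int\theta_*^2=8\gamma,\qquad\Big(\int\theta_*\Big)^2=(4+8\gamma)C_\gamma^{\rm lin}.\tag{17}$$
The uniform prior on the two measures $0$ and $\theta_*(v)dv$ has Bayes risk
$$\tfrac14\Big(\int\theta_*\Big)^2e^{-\gamma}\,\mathrm E\operatorname{sech}(\sqrt{2\gamma}N).$$
Since $\operatorname{sech}x\ge e^{-x^2/2}$, the lower bound follows.

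For the strict inequality, take any $w$ and $x_0$ as in (c), and let $\sigma$ range over a compact subset of $(0,\infty)$. In (4), the error of $\int w\,dY+x_0$ is $e=\sigma\int w\,dW+x$, with bias $x$ bounded uniformly in $M$. Choose a compact interval $I\subset(0,\infty)$ with $\int_Iw>0$, and let $Y_I=\int_I dY$. Its mean $M(I)$ is uniformly bounded. Gaussian integration by parts gives
$$\mathrm E\{e\exp(-pY_I)\}=\Big(x-p\sigma^2\int_Iw\Big)\,\mathrm E\exp(-pY_I).$$
For a large fixed $p$ this is at most $-c$, uniformly in $M$ and $\sigma$. The same holds, with a smaller $c$, for $\psi_0(Y_I)=\min\{\exp(-pY_I),A\}$ when $A$ is large. Hence
$$\mathrm E\{e+\alpha\psi_0(Y_I)\}^2-\mathrm Ee^2\le-2\alpha c+\alpha^2A^2,\tag{18}$$
which is negative for small $\alpha>0$. Applied to the best estimator in (16), this proves $C_\gamma<C_\gamma^{\rm lin}$.

*(b)* For each $T$ and large $n$, $\int(1-w_\lambda)\,dM_f$ lies between $\lambda^{-\gamma}R_s^T(f)$ and $\lambda^{-\gamma}B$. Consider the quadratic estimator
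$$n^{-r}\big[Q_n(w_\lambda)+\lambda^{-\gamma}\{B+R_s(f_0)\}/2\big].$$
By Lemma 1, its local normalized risk is at most (16), with $b=B-R_s(f_0)$ and $\sigma=\sigma(f_0)$. This gives the upper bound.

For the lower bound use the prior of Lemma 3 with $z=0$, and put $\iota=\sigma^{-2}\int\theta^2$. Write $n^r\widehat R=\sum_{i\ne j}H(X_i,X_j)$. We may take $H$ symmetric and square integrable under $f_1$. Let $H^\circ$ be its degenerate part under $f_1$, and put $\tau^2=2n(n-1)\|H^\circ\|^2$.

Under any density, the norm of the degenerate part is the $L^2$ distance from $H$ to the functions $g(x)+g(y)$. Since $f=f_1(1+o(1))$, the variance of $n^r\widehat R$ is at least $(1-o(1))\tau^2$, both at $f_1$ and at each $f$ drawn from the prior.

By the symmetry of $E_n$, the field $\zeta^\circ$ has prior mean zero. So the mean of $n^r\widehat R$ under the mixture differs from its mean under $f_1$ by
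$$n(n-1)\big\langle H^\circ,\mathrm E(\zeta^\circ\otimes\zeta^\circ\mid E_n)\big\rangle .$$
The conditional covariance operator lies between $0$ and $2A_\theta/\{n\sigma^2P(E_n)\}$. By (7), the difference is therefore at most $\tau(\sqrt\iota+o(1))$ in absolute value. The targets differ by $\int\theta+o(1)$. Hence the lower limit of the maximal normalized risk is at least
$$\min_{\tau\ge0}\Big\{\tau^2+\tfrac14\Big(\int\theta-\tau\sqrt\iota\Big)_+^2\Big\}=\frac{(\int\theta)^2}{4+\iota}.$$

Take $\theta(v)=\sigma\lambda_0^{-1/2}\theta_*(v/\lambda_0)\mathbf 1(v\ge\varepsilon)$, where $\lambda_0^{\gamma+1/2}=b/\sigma$ and $b<B-R_s(f_1)$. By (17), the bound tends to $C_\gamma^{\rm lin}b^{2-2r}\sigma^{2r}$ as $\varepsilon\downarrow0$. Now let $b\uparrow B-R_s(f_1)$ and $f_1\to f_0$.

*(c)* Take $\psi=\alpha\psi_0$ from the proof of (a), with $b=B$. Every sequence in $\mathcal F$ with $\sigma(f_n)\ge\sigma_0$ has a subsequence along which $\sigma(f_n)$, $M_{f_n}(I)$ and the normalized bias converge. By Lemma 1, the normalized difference of the two risks then converges to the left side of (18). This proves the claim. ∎
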